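\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\proofof}[1]{\bigskip\noindent{\large #1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1}: \textit{#2}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{How Many States Can Sustain\\ Machine-Learned Trust?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In how many payoff states can trust survive when players' predictive model pays a penalty $c$ for each category it uses? For a trust game with $n$ equally likely states and generic costs of trusting, Spiegler (2025) bounded this number by $(2c)^{-1/3}$ in strong ML equilibrium. I show that under the same assumptions it is below $N+3/8$, where $N=(2cn)^{-1/2}$. If $\min\{n,N\}\geq 10$, some generic costs attain this bound (capped at $n$) to within one state. As $\min\{n,N\}\to\infty$, it is asymptotically attained by all generic costs that become uniformly distributed. In the same limit, the maximum over arbitrary costs is asymptotic to $\min\{n,A^{2}N^{4}/2\}$, where the constant $A$ is defined by an integral equation. For $n\geq 2$, some set of costs admits cooperation if and only if $c<(n-1)/n^{2}$.
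\end{abstract}

\newpage

\section{Introduction}

Reciprocity works only if people expect it. A player who bears a cost in order to trust someone must believe that his action will change how others behave. When this belief is supplied by a machine-learning (ML) algorithm, the algorithm has to represent the difference between what follows trust and what follows distrust. An algorithm that is penalized for complexity will do so only if the difference is large enough, and occurs often enough, to improve its predictions.

Spiegler (2025) formalized this problem in an overlapping-generations trust game with many payoff states. His main general result says that for generic payoffs, a strong ML equilibrium cannot sustain cooperation in $m$ states if $2cm^{3}>1$, where $c$ is the penalty per category. He pointed out that this bound is not tight, because its derivation ignores the way equilibrium play determines the frequency of each contingency in the training data.

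This paper takes those frequencies into account. Doing so changes the order of magnitude of the bound, and leads to bounds that equilibria attain.

\head{Preview of model and results}
Each player in an infinite sequence observes his predecessor's action and decides whether to trust his successor. The cost of trusting is drawn uniformly from a set $\Theta$ of $n$ payoff states. Beliefs are averages over the cells of a partition, which minimizes prediction error plus $c$ times the number of cells. All results refer to strong ML equilibrium, and they are organized around the number
\[
N=\frac{1}{\sqrt{2cn}}.
\]

First, for generic $\Theta$, fewer than $N+\frac38$ states exhibit cooperation. If $\min\{n,N\}\geq10$, this bound (capped at $n$) is attained to within one state on an open set of costs. Thus, the maximal fraction of cooperative states is about $\min\{1,(2cn^{3})^{-1/2}\}$, whereas the earlier bound was $\min\{1,(2cn^{3})^{-1/3}\}$.

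Second, for $n\geq2$, there is a set $\Theta$ that admits some cooperation if and only if $c<(n-1)/n^{2}$. The earlier bound implied that for generic $\Theta$ the cooperation rate tends to zero as $n\to\infty$. In fact it \emph{equals} zero, for every $\Theta$, once $n\geq\max\{2,1/c\}$.

Third, the new bound describes typical environments. If $\Theta$ is generic and becomes uniformly distributed as $\min\{n,N\}\to\infty$, the maximal number of cooperative states is $(1+o(1))\min\{n,N\}$. This covers independent uniform draws of the costs.

Finally, I consider two variations. When genericity is dropped, far more cooperation is possible, and I find the asymptotic maximum, including its constant. When costs are generic but unevenly spread, a simple index of $\Theta$ bounds the maximal number of cooperative states from both sides, up to universal constants and a constant rescaling of $N$.

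\head{Related literature}
The game and the solution concept are due to Spiegler (2025), whose Proposition 2 is, to my knowledge, the best existing bound on the number of cooperative states. Three ingredients of my upper bounds are his: the inequality that prevents two cells from being merged, the indifference condition, and the representation of cooperative states as the edges of a forest. His two-state example also shows how a state without cooperation can depress cooperation elsewhere. The solution concept builds on the coarse beliefs of Jehiel (2005), and on Jehiel and Weber (2025), who endogenize a partition of fixed size by clustering. Spiegler and Waizmann (2026) study a related concept in which predictive models are selected by cross-validation.

The proofs borrow from two other literatures. The first concerns clustering on the line. ML-optimality is a regularized one-dimensional $k$-means problem (see Gr{\o}nlund et al. (2017)), and describing a fine partition by a density of cells is standard in quantization theory (see Gray and Neuhoff (1998)). The second concerns point sets with prescribed differences. I use a construction of Erd\H{o}s and Tur\'{a}n (1941), and the zigzag pattern in Rosa's (1967) graceful labelling of a path. To adapt this pattern to irregular costs, I apply a hypergraph theorem of Pippenger and Spencer (1989) and Kahn (1996). Probabilistic and matching arguments were used to obtain approximately graceful labellings by Adamaszek et al. (2020) and Letzter et al. (2025).

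\section{A Model}

I follow Spiegler (2025). A payoff state $\theta$ is drawn once, uniformly from a set $\Theta\subset(0,1)$ with $n$ elements, and is publicly observed. Player $t=1,2,\ldots$ observes the previous action $h=a_{t-1}$, chooses $a_{t}\in\{0,1\}$, and earns $a_{t+1}-\theta a_{t}$. The action $a_0$ is exogenous. A pair $(\theta,h)$ is a \emph{contingency}. All players use the same strategy $\sigma$, where $\sigma(\theta,h)$ is the probability of $a=1$.

The long-run \emph{cooperation rate} in state $\theta$ is
\begin{equation}
r(\theta)=\frac{\sigma(\theta,0)}{\sigma(\theta,0)+1-\sigma(\theta,1)}, \label{rate}
\end{equation}
with $r(\theta)=\frac12$ when the denominator vanishes. The long-run distribution over contingencies is $p_{\sigma}(\theta,1)=r(\theta)/n$ and $p_{\sigma}(\theta,0)=(1-r(\theta))/n$. Call $\theta$ \emph{cooperative} if $r(\theta)>0$. The \emph{overall cooperation rate} is the average of $r(\theta)$ over $\Theta$.

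Given a partition $\Pi$ of the contingencies, the belief $\hat{\sigma}(\pi)$ in a cell $\pi$ is the $p_{\sigma}$-weighted average of $\sigma$ over $\pi$. Write $\hat{\sigma}(\theta,h)$ for the belief in the cell that contains $(\theta,h)$. The partition is evaluated by
\[
V_{c,\sigma}(\Pi)=c\,|\Pi|+\sum_{(\theta,h)}p_{\sigma}(\theta,h)\,[\hat{\sigma}(\theta,h)-\sigma(\theta,h)]^{2},
\]
where $c>0$ and the sum runs over contingencies of positive probability. A minimizer has no cell of probability zero, since absorbing such a cell into another would save $c$.

\begin{definition}[Strong ML-optimality]
A partition $\Pi$ is strongly ML-optimal w.r.t.\ $\sigma$ if it minimizes $V_{c,\sigma}$, and every contingency $(\theta,h)$ is optimally assigned, i.e., it belongs to a cell whose belief is nearest to $\sigma(\theta,h)$.
\end{definition}

\begin{definition}[Strong ML equilibrium]
A pair $(\sigma,\Pi)$ is a strong ML equilibrium (SMLEQ) if $\Pi$ is strongly ML-optimal w.r.t.\ $\sigma$, and in every contingency $(\theta,h)$, each action that is played with positive probability maximizes $\hat{\sigma}(\theta,a)-\theta a$ over $a$.
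\end{definition}

Playing $0$ everywhere, together with the one-cell partition, is always an SMLEQ. Let $M(\Theta,c)$ be the largest number of cooperative states in any SMLEQ. I call $\Theta$ \emph{generic} if its subsets have pairwise distinct sums. This excludes finitely many hyperplanes of cost vectors, and it is the property on which Spiegler's forest argument relies.

\head{Necessary conditions for equilibrium}
List the cells of a partition as $\pi_{0},\ldots,\pi_{K}$, in increasing order of their beliefs $z_{k}=\hat{\sigma}(\pi_{k})$. The \emph{weight} of $\pi_{k}$ is $w_{k}=n\,p_{\sigma}(\pi_{k})$, so each state supplies one unit of weight. Recall that $N=(2cn)^{-1/2}$. All proofs are in the Appendix.

\begin{lemma}[Spiegler (2025)]\label{basic}
Consider an SMLEQ with $m$ cooperative states.
\begin{enumerate}
\item[(i)] Every two distinct cells $\pi_{k},\pi_{l}$ satisfy
\begin{equation}
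\frac{w_{k}w_{l}}{w_{k}+w_{l}}\,(z_{k}-z_{l})^{2}\;\geq\;cn\;=\;\frac{1}{2N^{2}}. \label{merge}
\end{equation}
\item[(ii)] If $\theta$ is cooperative, then $\hat{\sigma}(\theta,1)-\hat{\sigma}(\theta,0)=\theta$.
\item[(iii)] For each cooperative $\theta$, join the cells of $(\theta,0)$ and $(\theta,1)$ by an edge. The resulting graph is simple, hence $m\leq K(K+1)/2$. If $\Theta$ is generic, it is a forest, hence $m\leq K$.
\end{enumerate}
\end{lemma}

The next lemma is where the endogeneity of $p_{\sigma}$ first enters. A non-cooperative state generates nothing but observations of defection. All its weight goes to the lowest cell, and so it does not help keep the other cells apart from each other.

\begin{lemma}\label{budget}
For any $\Theta$, an SMLEQ with $m\geq1$ cooperative states satisfies
\[
w_{1}+\cdots+w_{K}\leq m\qquad\text{and}\qquad\left(K-\tfrac14\right)^{3}<mN^{2}.
\]
\end{lemma}

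\head{A sufficient condition for equilibrium}
To construct an equilibrium, one must compare its partition with all others. When beliefs are exact, it is enough to check mergers of adjacent cells.

\begin{lemma}\label{suff}
Let $C\subseteq\Theta$. Suppose $0<\sigma(\theta,0)<\sigma(\theta,1)=\sigma(\theta,0)+\theta<1$ for every $\theta\in C$, and $\sigma(\theta,0)=\sigma(\theta,1)=0$ for every $\theta\notin C$. Let $\Pi$ be the partition into level sets of $\sigma$. If (\ref{merge}) holds for every two adjacent cells, then $(\sigma,\Pi)$ is an SMLEQ whose set of cooperative states is $C$.
\end{lemma}

I will often use the fact that $w_{k}w_{l}/(w_{k}+w_{l})\geq\frac12\min\{w_{k},w_{l}\}$.

\section{Examples}

The two examples in this section apply Lemma \ref{suff}. In both, different states share cells, which makes the cells heavy enough to be worth keeping.

\subsection{Example I: A chain}

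Let $n\geq3$, and suppose the costs $\theta_{1},\ldots,\theta_{n}$ are close to $1/n$ and sum to less than $1$. Set $z_{0}=(1-\sum_{i}\theta_{i})/2$ and $z_{i}=z_{i-1}+\theta_{i}$. Let $\sigma(\theta_{i},0)=z_{i-1}$ and $\sigma(\theta_{i},1)=z_{i}$. The reward in one state is thus pooled with the punishment in the next.

As the costs approach $1/n$, we have $z_{i}\to i/n$ and $r(\theta_{i})\to(i-1)/(n-1)$. The weights of the two extreme cells tend to $1$. The weight of an interior cell is $r(\theta_{i})+1-r(\theta_{i+1})$, which tends to $(n-2)/(n-1)$. It follows that if
\[
2cn^{3}<\frac{n-2}{n-1},
\]
then all $n$ states are cooperative in some SMLEQ, on an open set of costs. Spiegler's bound is therefore nearly attained when every state is cooperative. A substantial improvement must come from the case $m<n$.

\subsection{Example II: Evenly spaced costs}

Let $\ell$ be an odd prime, $n=4\ell^{2}-1$, and $\Theta=\{i/(n+1):i=1,\ldots,n\}$. This set is not generic. Erd\H{o}s and Tur\'{a}n (1941) showed that the integers
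\[
b_{j}=2\ell j+(j^{2}\bmod\ell),\qquad j=0,\ldots,\ell-1,
\]
have pairwise distinct positive differences. The $\ell$ points $(\ell^{2}+b_{j})/(4\ell^{2})$ lie in $[\frac14,\frac34]$ and are more than $1/(4\ell)$ apart. For every two of these points $x<y$, set $\sigma(y-x,0)=x$ and $\sigma(y-x,1)=y$. Set $\sigma=0$ in all other states.

By (\ref{rate}), each cooperative state gives weight at least $\frac14$ to both of its cells. Hence every cell, including the one at zero, has weight at least $(\ell-1)/4$. The left side of (\ref{merge}) is at least $(\ell-1)/(128\ell^{2})\geq1/(256\ell)$, so we have an SMLEQ for $c=1/(1024\ell^{3})$. It has $m=\ell(\ell-1)/2$ cooperative states, and
\[
2cm^{3}=\frac{(\ell-1)^{3}}{4096}
\]
is unbounded in $\ell$. Thus, genericity is essential to the bound $2cm^{3}\leq1$, and an evenly spaced grid is among the exceptions.

\section{General Results}

The first result bounds the number of cooperative states and shows that the bound is nearly exact.

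\begin{proposition}\label{main}
(i) Let $\Theta$ be generic. If an SMLEQ has $m\geq1$ cooperative states, then
\[
2cn\left(m-\tfrac14\right)^{3}<m,\qquad\text{and consequently}\qquad m<\frac{1}{\sqrt{2cn}}+\frac38 .
\]
If $m=n$, then also $2c(m+\frac14)^{3}<1$.

(ii) If $3\leq m\leq n$ and $2cnm^{2}<(m-2)/(m-1)$, then on a non-empty open set of cost vectors there is an SMLEQ with exactly $m$ cooperative states.
\end{proposition}

To see the idea behind part (i), recall that $m$ cooperative states need at least $m+1$ cells, so adjacent beliefs are typically at most $1/m$ apart. If all the data could be spread over these cells, each would have probability about $1/m$, which gives $c\lesssim1/(2m^{3})$. But by Lemma \ref{budget}, only a fraction $m/n$ of the data is available outside the lowest cell. A typical cell therefore has probability at most about $1/n$, which gives $c\lesssim1/(2nm^{2})$. Part (ii) adds non-cooperative states to Example I.

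\begin{corollary}\label{one}
Let $\bar{m}$ be the largest integer such that $\bar{m}\leq n$ and $\bar{m}<N+\frac38$. If $\min\{n,N\}\geq10$, then the maximum of $M(\Theta,c)$ over generic sets of $n$ costs is $\bar{m}$ or $\bar{m}-1$.
\end{corollary}

For example, let $c=5\times10^{-10}$ and $n=10^{7}$, so that $N=10$. The inequality $2cm^{3}\leq1$ allows $1000$ cooperative states. The true generic maximum is $9$ or $10$.

The next result identifies exactly when cooperation disappears. It does not assume genericity.

\begin{proposition}\label{collapse}
Let $n\geq2$. If $c\geq(n-1)/n^{2}$, then $M(\Theta,c)=0$ for every $\Theta$. If $c<(n-1)/n^{2}$, there is $\delta<1$, depending on $c$ and $n$, such that $M(\Theta,c)\geq1$ whenever $\max(\Theta)>\delta$.
\end{proposition}

Propositions \ref{main} and \ref{collapse} imply Spiegler's inequality in every case.\footnote{For $m=n$ this is immediate. For $2\leq m<n$, use $n(m-\frac14)^{3}\geq(m+1)(m-\frac14)^{3}>m^{4}$. For $m=1<n$, Proposition \ref{collapse} gives $c<\frac14$.}

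The costs in Proposition \ref{main}(ii) are tailored to the equilibrium, so one might suspect that most environments admit much less cooperation. The following result shows that well-spread costs attain the bound, including its constant.

\begin{proposition}\label{typical}
Consider a sequence of pairs $(\Theta,c)$ such that $\Theta$ is generic, $\min\{n,N\}\to\infty$, and the empirical distribution of $\Theta$ converges weakly to a distribution $F$ on $[0,1]$. Suppose that either (a) $F$ is uniform, or (b) $F$ has full support and $N/n\to0$. Then
\[
M(\Theta,c)=(1+o(1))\min\left\{n,\frac{1}{\sqrt{2cn}}\right\}.
\]
This asymptotic value is attained by equilibria in which the cooperation rates of all cooperative states converge uniformly to $\frac12$.
\end{proposition}

Independent uniform draws satisfy the conditions on $\Theta$ in case (a) with probability one. Under the assumptions of the proposition, the maximal overall cooperation rate lies between $\frac12-o(1)$ and $1+o(1)$ times $\min\{1,(2cn^{3})^{-1/2}\}$.

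The chain of Example I cannot deliver this result, because typical costs are too large to be laid end to end. The proof folds the chain into a zigzag that jumps between beliefs near $(1-\theta)/2$ and beliefs near $(1+\theta)/2$. By (\ref{rate}), each state then has a cooperation rate close to $\frac12$, and a cell shared by two states has weight close to $1$. The difficulty is that each jump must equal a cost \emph{exactly}, while the beliefs must be almost evenly spaced. I deal with this by interleaving many zigzags of bounded length.

\section{Two Variations}

This section relaxes two assumptions in turn: that costs are generic, and that they are well spread.

\subsection{Non-Generic Costs}

Let $\overline{M}(n,c)$ be the maximum of $M(\Theta,c)$ over \emph{all} sets of $n$ costs. As in Example II, every pair of cells may now carry a cooperative state. The weight of a cell then depends on the locations of all other cells through (\ref{rate}).

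If a state's two action probabilities are $z$ and $u$, with the higher one played after trust, the weight it places on $z$ is
\[
\kappa(z,u)=
\begin{cases}
\dfrac{u}{u+1-z} & \text{if }u<z,\\[2ex]
\dfrac{1-u}{z+1-u} & \text{if }u>z,
\end{cases}
\]
for $z\in[0,1]$ and $u\in(0,1)$. Consider the equation
\begin{equation}
\rho(z)^{2}=\int_{0}^{1}\kappa(z,u)\rho(u)\,du,\qquad z\in[0,1]. \label{int}
\end{equation}

\begin{proposition}\label{nongeneric}
Equation (\ref{int}) has a unique continuous, strictly positive solution. Its integral $A=\int_{0}^{1}\rho$ satisfies $1-\ln2\leq A<\frac12$. For all $n$ and $c$,
\[
\overline{M}(n,c)<\tfrac18\left(N^{2}+\tfrac92\right)^{2},
\]
and as $\min\{n,N\}\to\infty$,
\[
\overline{M}(n,c)=(1+o(1))\min\left\{n,\tfrac12A^{2}N^{4}\right\}.
\]
\end{proposition}

The interpretation is that $N^{2}\rho(z)$ is the density of cells near the belief $z$. Up to the factor $N^{2}$, the left side of (\ref{int}) is the weight that such closely packed cells need in order to stay separate, and the right side is the weight that long-run play gives them. If every state divided its weight equally between its two cells, we would have $\kappa=\rho=A=\frac12$. The uneven division dictated by (\ref{rate}) strictly lowers the constant.

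\begin{corollary}\label{conly}
As $c\to0$, the maximum of $M(\Theta,c)$ over generic sets $\Theta$ of any size is $(1+o(1))(2c)^{-1/3}$. The maximum over all finite sets $\Theta$ is $(1+o(1))\frac12(A/c)^{2/3}$.
\end{corollary}

\subsection{Unevenly Spread Costs}

Costs near either end of $(0,1)$ are an obstacle to cooperation. A low cost forces the state's two beliefs close to each other. A high cost forces them into the two ends of the unit interval, where there is room for few cells. The following index records both effects.

\begin{definition}
For $s>0$, let $D(\Theta,s)$ be the largest $d\geq0$ for which there are distinct $\theta^{1},\ldots,\theta^{d}\in\Theta$ with $s\leq\theta^{j}\leq1-js$ for every $j$.
\end{definition}

\begin{proposition}\label{index}
For every generic $\Theta$ and every $c>0$,
\[
D\left(\Theta,\frac{32}{N}\right)\;\leq\;M(\Theta,c)\;\leq\;4D\left(\Theta,\frac{1}{2N}\right)+4 .
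\]
The lower bound holds without genericity, and is achieved with cooperation rates in $[\frac14,\frac34]$ in all cooperative states.
\end{proposition}

Thus, up to these constants, the two effects account for all the limits on the number of cooperative states in a generic environment.

\section{Conclusion}

When beliefs are learned from equilibrium play, the data that justify distinctions among cooperative contingencies must come from the cooperative states themselves. This observation replaces the generic bound $(2c)^{-1/3}$ with roughly $(2cn)^{-1/2}$, and well-spread costs attain the new bound asymptotically. Arithmetic structure in the costs can loosen the constraint considerably, because it lets many states use the same categories.

These results concern the number of cooperative states. In the setting of Proposition \ref{typical}, they determine the maximal overall cooperation rate only within an asymptotic factor of two. I leave its exact value open.

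\bigskip\bigskip
\noindent{\LARGE Appendix: Proofs}

\proofof{Lemma \ref{basic}}
I include Spiegler's argument for completeness.

(i) Merging $\pi_{k}$ and $\pi_{l}$ saves $c$, and raises the prediction error by $1/n$ times the left side of (\ref{merge}). In particular, distinct cells have distinct beliefs.

(ii) If $\hat{\sigma}(\theta,1)-\hat{\sigma}(\theta,0)<\theta$, then $\sigma(\theta,0)=\sigma(\theta,1)=0$, so $\theta$ is not cooperative. If the difference exceeds $\theta$, then $\sigma(\theta,0)=\sigma(\theta,1)=1$. Optimal assignment then puts both contingencies in $\pi_{K}$, making the difference zero, a contradiction.

(iii) By (ii), there are no loops, and parallel edges would have equal costs. Summing belief differences around a cycle would give two different subsets of $\Theta$ with the same sum. $\blacksquare$

\proofof{Lemma \ref{budget}}
If $r(\theta)=0$, then $\sigma(\theta,0)=0$ and all the weight of $\theta$ is on $(\theta,0)$. This contingency is assigned to $\pi_{0}$. Hence $w_{0}\geq n-m$, which is the first claim.

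By Lemma \ref{basic}, $K\geq1$. Inequality (\ref{merge}) gives
\begin{equation}
N(z_{k}-z_{k-1})\;\geq\;\sqrt{\tfrac12\left(w_{k-1}^{-1}+w_{k}^{-1}\right)}\;\geq\;\tfrac12\left(w_{k-1}^{-1/2}+w_{k}^{-1/2}\right). \label{gap}
\end{equation}
For $k=1$, bound the middle expression from below by $(2w_{1})^{-1/2}$ instead. Summing over $k$, we obtain $N\geq\sum_{k=1}^{K}\gamma_{k}w_{k}^{-1/2}$. Here $\gamma_{1}=2^{-1/2}$ if $K=1$. If $K\geq2$, then $\gamma_{1}=\frac12+2^{-1/2}$, $\gamma_{K}=\frac12$, and all other $\gamma_{k}$ equal $1$. By H\"{o}lder's inequality,
\begin{equation}
\Big(\sum_{k}\gamma_{k}^{2/3}\Big)^{3}\leq\Big(\sum_{k}\gamma_{k}w_{k}^{-1/2}\Big)^{2}\sum_{k}w_{k}\leq N^{2}m. \label{holder}
\end{equation}
Since $2^{-1/3}>\frac34$, $(\frac12+2^{-1/2})^{2/3}>\frac98$ and $(\frac12)^{2/3}>\frac58$, we have $\sum_{k}\gamma_{k}^{2/3}>K-\frac14$ in both cases. $\blacksquare$

\proofof{Lemma \ref{suff}}
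For a non-empty finite list $Z$ of points in $[0,1]$, define
\[
G_{\sigma}(Z)=cn|Z|+n\sum_{(\theta,h)}p_{\sigma}(\theta,h)\dist(\sigma(\theta,h),Z)^{2}.
\]
If $Z$ lists the beliefs of the positive-probability cells of a partition $\Pi'$, then $G_{\sigma}(Z)\leq nV_{c,\sigma}(\Pi')$. Conversely, let $\Pi_{Z}$ group contingencies by the point of $Z$ nearest to $\sigma(\theta,h)$, breaking ties downward. Since a mean minimizes squared error, $nV_{c,\sigma}(\Pi_{Z})\leq G_{\sigma}(Z)$. Therefore $\min G_{\sigma}=n\min V_{c,\sigma}$.

Now take points $z_{0}<\cdots<z_{K}$ with positive weights that satisfy (\ref{merge}) for adjacent pairs, and let
\[
G(Z)=cn|Z|+\sum_{k}w_{k}\dist(z_{k},Z)^{2}.
\]
Consider a block $z_{i},\ldots,z_{k-1}$ with total weight $W\geq w_{k-1}$ and mean $\bar{z}\leq z_{k-1}$. Adding $z_{k}$ raises the block's weighted sum of squared deviations from its mean by
\[
\frac{Ww_{k}}{W+w_{k}}(z_{k}-\bar{z})^{2}\geq\frac{w_{k-1}w_{k}}{w_{k-1}+w_{k}}(z_{k}-z_{k-1})^{2}\geq cn .
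\]
Hence a block of $j$ consecutive points has squared error at least $(j-1)cn$. A list $Z$ divides the points into $B\leq|Z|$ such blocks, so
\begin{equation}
G(Z)\geq cn|Z|+cn(K+1-B)\geq cn(K+1). \label{global}
\end{equation}

In the setting of the lemma, all cells have positive weight, $G_{\sigma}=G$, and $nV_{c,\sigma}(\Pi)=cn(K+1)$. Thus $\Pi$ minimizes $V_{c,\sigma}$. Since $\hat{\sigma}=\sigma$, every contingency is optimally assigned. Players are indifferent in the states of $C$, and strictly prefer $a=0$ in the others. $\blacksquare$

\medskip
Two of the constructions below need a perturbed version of this argument. Strong ML-optimality does not depend on the numerical values of the costs, so the states can be regarded as $n$ fixed labels.

\begin{lemma}\label{stable}
Fix $n$, $c$ and a partition $\Pi=\{\pi_{0},\ldots,\pi_{K}\}$. Suppose that along a sequence of strategies, $\sigma(\theta,h)\to z_{k}$ for every $(\theta,h)\in\pi_{k}$ and $np_{\sigma}(\pi_{k})\to w_{k}>0$, where $z_{0}<\cdots<z_{K}$. If these limits satisfy (\ref{merge}) strictly for adjacent pairs, then $\Pi$ is eventually strongly ML-optimal.
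\end{lemma}

\noindent\textbf{Proof}: With strict inequalities, $G(Z)=cn(K+1)$ in (\ref{global}) requires $|Z|=B=K+1$ and zero error. So $(z_{0},\ldots,z_{K})$ is the unique minimizer of $G$, up to order. The functions $G_{\sigma}$ converge uniformly to $G$, and each has a minimizer $Z_{\sigma}$ of length at most $2n$. By compactness, $Z_{\sigma}$ eventually has length $K+1$ and, once sorted, converges to $(z_{0},\ldots,z_{K})$. Eventually $\Pi_{Z_{\sigma}}=\Pi$, so $\Pi$ minimizes $V_{c,\sigma}$. Since $\hat{\sigma}(\pi_{k})\to z_{k}$, every contingency is eventually optimally assigned. $\blacksquare$

\proofof{Proposition \ref{main}}
(i) By Lemma \ref{basic}, $K\geq m$. Lemma \ref{budget} then gives $(m-\frac14)^{3}<mN^{2}$, which is the first inequality. The second follows from
\[
\left(m-\tfrac14\right)^{3}-m\left(m-\tfrac38\right)^{2}=\frac{3m-1}{64}>0 .
\]
If $m=n$, sum (\ref{gap}) over $k=1,\ldots,K$ without treating $k=1$ separately. This gives $N\geq\sum_{k=0}^{K}\gamma_{k}w_{k}^{-1/2}$, where $\gamma_{0}=\gamma_{K}=\frac12$ and the other coefficients equal $1$. Since $\sum_{k=0}^{K}w_{k}=m$, inequality (\ref{holder}) holds with sums starting at $k=0$. It yields $(K+\frac14)^{3}<mN^{2}=1/(2c)$.

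\medskip
(ii) Take distinct costs such that $\theta_{1},\ldots,\theta_{m}$ are close to $1/m$ and $\varepsilon=(1-\sum_{i\leq m}\theta_{i})/2$ is positive. The other costs are unrestricted. For $\zeta\in[0,\varepsilon]$, put $\zeta_{i}=\zeta+\theta_{1}+\cdots+\theta_{i}$, so that $\zeta_{m}<1$. Define
\[
\sigma(\theta_{1},0)=\varepsilon,\qquad\sigma(\theta_{i},0)=\zeta_{i-1}\ \ (2\leq i\leq m),\qquad\sigma(\theta_{i},1)=\zeta_{i}\ \ (1\leq i\leq m),
\]
and $\sigma=0$ in the other states. Let $\pi_{i}=\{(\theta_{i},1),(\theta_{i+1},0)\}$ for $1\leq i<m$, let $\pi_{m}=\{(\theta_{m},1)\}$, and let $\pi_{0}$ contain the remaining contingencies. Then
\[
\hat{\sigma}(\pi_{0})=\varepsilon\,\frac{1-r(\theta_{1})}{n-m+1-r(\theta_{1})}
\]
is a continuous function of $\zeta$ with values in $[0,\varepsilon]$. Choose $\zeta$ to be a fixed point. Players are then indifferent in $\theta_{1},\ldots,\theta_{m}$, all of which are cooperative. They strictly prefer $a=0$ elsewhere.

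Let $\theta_{1},\ldots,\theta_{m}\to1/m$ along any sequence with $\varepsilon>0$. The values of $\sigma$ in $\pi_{i}$ tend to $i/m$, and $r(\theta_{i})\to(i-1)/(m-1)$. The weights tend to $n-m+1$ for $\pi_{0}$, to $1$ for $\pi_{m}$, and to $(m-2)/(m-1)$ for the other cells. In the limit, the left side of (\ref{merge}) is at least
\[
\frac{m-2}{2(m-1)m^{2}}>cn .
\]
By Lemma \ref{stable}, we have an SMLEQ whenever $\varepsilon>0$ and $\theta_{1},\ldots,\theta_{m}$ are sufficiently close to $1/m$. $\blacksquare$

\proofof{Corollary \ref{one}}
The upper bound is Proposition \ref{main}(i). Let $m=\bar{m}-1\geq9$. Then $N>m+\frac58$, and
\[
\left(m+\tfrac58\right)^{2}(m-2)-m^{2}(m-1)=\frac{16m^{2}-135m-50}{64}>0 .
\]
Hence $m^{2}/N^{2}<(m-2)/(m-1)$, and Proposition \ref{main}(ii) applies. Its open set contains generic cost vectors. $\blacksquare$

\proofof{Proposition \ref{collapse}}
Suppose $c\geq(n-1)/n^{2}$ and some SMLEQ has $m\geq1$ cooperative states. Then $N\leq1$, so Lemmas \ref{basic} and \ref{budget} give $(K-\frac14)^{3}<K(K+1)/2$. This fails for every $K\geq2$. Thus $K=m=1$, $w_{1}\leq1$, $w_{0}=n-w_{1}$, and $z_{1}-z_{0}=\theta<1$ for the cooperative state $\theta$. By (\ref{merge}),
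\[
cn\leq\frac{w_{1}(n-w_{1})}{n}\,\theta^{2}<\frac{n-1}{n},
\]
a contradiction.

Now suppose $c<(n-1)/n^{2}$, and let $\theta^{\ast}=\max(\Theta)$. Set $\sigma(\theta^{\ast},0)=\varepsilon$, $\sigma(\theta^{\ast},1)=1-\varepsilon^{2}$, and $\sigma=0$ elsewhere. Then $r(\theta^{\ast})=1/(1+\varepsilon)$. Let $\Pi$ consist of $\{(\theta^{\ast},1)\}$ and its complement. As $\varepsilon\to0$, the values of $\sigma$ in these cells tend to $1$ and $0$, and their weights tend to $1$ and $n-1$. By Lemma \ref{stable}, $\Pi$ is strongly ML-optimal for all $\varepsilon$ in some interval $(0,\varepsilon_{0})$ that depends only on $c$ and $n$.

The difference between the two beliefs is continuous in $\varepsilon$, is below $1$, and tends to $1$ as $\varepsilon\to0$. It therefore takes every value in some interval $(\delta,1)$. If $\theta^{\ast}>\delta$, choose $\varepsilon$ so that the difference equals $\theta^{\ast}$. This gives an SMLEQ in which $\theta^{\ast}$ is cooperative. $\blacksquare$

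\proofof{Proposition \ref{typical}}
The upper bound follows from Proposition \ref{main}. For the lower bound I use the following result, which is due to Pippenger and Spencer (1989) for nearly regular hypergraphs, and is contained in this form in Kahn (1996). See also Kang et al. (2021, Theorem 2.4).

\medskip
\noindent\textbf{Matching theorem.} \textit{For every integer $b$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Suppose that every edge of a hypergraph has at most $b$ vertices, every vertex is in at most $B$ edges, and every two distinct vertices are together in at most $\delta B$ edges. Then the edges can be divided into at most $(1+\varepsilon)B$ classes, each consisting of pairwise disjoint edges.}

\medskip
\noindent In particular, if there are $E$ edges, then some $E/((1+\varepsilon)B)$ or more of them are pairwise disjoint.

\step{1}{Selecting the states}
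Let $q=\lfloor\min\{n,N\}\rfloor$. There are sets $S\subseteq\Theta$ of size $q$ whose empirical distributions converge to the uniform distribution. In case (a), take the costs of ranks $\lceil jn/q\rceil$ for $j=1,\ldots,q$. In case (b), for each fixed $J$, every interval $((j-1)/J,j/J)$ eventually contains at least $q$ costs. Take $\lfloor q/J\rfloor$ or $\lceil q/J\rceil$ costs from each, and let $J\to\infty$ sufficiently slowly.

Fix an integer $P\geq20$, and set
\[
Q=P^{2},\qquad L=2P-5,\qquad R=PQ(Q+1).
\]
Until the end of the proof, $o(\cdot)$ refers to $q\to\infty$ with $P$ fixed, and the constants in $O(1/P)$ are absolute. I will construct an SMLEQ with at least $(1-O(1/P))q$ cooperative states.

\step{2}{Rounding the costs}
For a scale $T$, give $\theta\in S$ the integer \emph{label} $g(\theta)=\lfloor T(1-\theta)\rfloor$. I claim that we can choose
\[
T\in\left[(1-6/P)Qq,\ (1-5/P)Qq\right]
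\]
so that, uniformly over intervals $J\subseteq[0,1]$, divisors $R'$ of $R$, and integers $x$,
\begin{equation}
\#\{\theta\in S:\ g(\theta)/T\in J,\ g(\theta)\equiv x\ (\mathrm{mod}\ R')\}=\frac{q|J|}{R'}+o(q). \label{equi}
\end{equation}
Draw $T$ uniformly from the stated interval. For integer pairs $(j,l)\neq(0,0)$, let
\[
W_{j,l}=\frac1q\sum_{\theta\in S}\exp\left(2\pi\mathrm{i}\left[j\theta+lT(1-\theta)/R\right]\right).
\]
If $l=0$, then $W_{j,l}\to0$ by Step 1. If $l\neq0$, integrating over $T$ gives
\[
\mathbb{E}|W_{j,l}|^{2}\leq\frac{1}{q^{2}}\sum_{\theta,\theta'\in S}\min\left\{1,\frac{R}{q|\theta-\theta'|}\right\}.
\]
This tends to zero, because for each $\eta>0$ the fraction of pairs with $|\theta-\theta'|\leq\eta$ is at most $2\eta+o(1)$. Hence the expectation of $\sum_{j,l}2^{-|j|-|l|}|W_{j,l}|^{2}$ tends to zero. Choose a value of $T$ at which this sum is at most its expectation.

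By Weyl's criterion, the pairs $(\theta,\ T(1-\theta)/R\bmod1)$ become uniformly distributed on the unit square. The convergence is uniform over rectangles, since the limit has a continuous distribution function. The integer part of $R$ times the second coordinate is $g(\theta)\bmod R$, and $g(\theta)/T=1-\theta+o(1)$. This proves (\ref{equi}). $\square$

\step{3}{Slots and links}
Let $I=[T/P,\ T/2-T/P]$. For each residue $i\in\{0,2,3,\ldots,P-2\}$, define two \emph{layers} of \emph{slots}:
\begin{itemize}
\item The left layer $i$ consists of the integers $a\in I$ with $a\equiv Qi\pmod{PQ}$. The \emph{target} of such a slot is the point $a/T$.
\item The right layer $i$ consists of the integers $b\in I$ with $b\equiv(Q+1)i\pmod{P(Q+1)}$. The target of such a slot is the point $1-b/T$.
\end{itemize}
Left and right slots are treated as different objects. The residues $\pm1$ are omitted in order to leave extra room around the layers with residue $0$. There are $2(P-2)=L+1$ pairwise disjoint layers. Order them as $Y_{0},\ldots,Y_{L}$, alternating between left and right, with the left layer $0$ first and the right layer $0$ last.

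For $\theta\in S$, join a left slot $a$ and a right slot $b$ in consecutive layers by a \emph{link of color} $\theta$ if
\[
a+b=g(\theta)\qquad\text{and}\qquad|a-b|\leq T/P^{2}.
\]
Put
\[
\Delta=\frac{2q}{P^{3}(Q-1)},\qquad\Delta_{-}=\frac{2q}{P^{3}(Q+2)}.
\]
For large $q$, the links have three properties.

\begin{enumerate}
\item[(L1)] \textit{A slot has at most $\Delta$ links to each neighboring layer. It has at least $\Delta_{-}$ if it is at distance at least $T/P^{2}$ from both ends of $I$.}

For a left slot $a$, these links correspond to the states for which $|g(\theta)-2a|\leq T/P^{2}$, $g(\theta)$ lies in a given class modulo $P(Q+1)$, and $g(\theta)-a\in I$. The first condition confines $g(\theta)/T$ to a subinterval of $[0,1]$ of length $2/P^{2}$. By (\ref{equi}), the first two conditions hold for $(2+o(1))q/(P^{3}(Q+1))$ states. The third is automatic away from the ends of $I$. For a right slot, replace $Q+1$ with $Q$.

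\item[(L2)] \textit{All links with a given label meet the same right layer, and at most $\Delta$ links have a given color.}

Modulo $P$, every left slot is $0$ and every slot in the right layer $i$ is $i$. So the label determines the right layer. Fix the color and one of the at most two neighboring left layers. Then $a$ is determined modulo $PQ$ and modulo $P(Q+1)$, hence modulo $R$, and it lies in an interval of length $T/P^{2}$. The number of choices is at most $T/(P^{2}R)+1\leq q/(P^{3}(Q+1))+1\leq\Delta/2$.

\item[(L3)] \textit{A slot meets at most one link of each color, and the largest number $\mu$ of links between two slots is $o(\Delta)$.}

A slot and a color determine the other slot. Links between the same two slots have the same label, and by (\ref{equi}) only $o(q)$ states share a label. $\square$
\end{enumerate}

\step{4}{Packing zigzags}
A \emph{zigzag} consists of slots $v_{0}\in Y_{0},\ldots,v_{L}\in Y_{L}$ and one link between each two consecutive slots. Its $L$ links have distinct labels. Indeed, two links with the same label would share their right slot by (L2), and hence also their left slot. In particular, the colors are distinct, and a zigzag is determined by its set of slots and colors.

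Form a hypergraph whose vertices are the slots and the states in $S$. Each zigzag defines an edge, consisting of its $L+1$ slots and $L$ colors. I count zigzags by building them one link at a time.

By (L1), a slot lies in at most $\Delta^{L}$ zigzags. By (L2) and (L1), a color lies in at most $\Delta\cdot\Delta^{L-1}$ zigzags. For pairs of vertices there are three cases:
\begin{itemize}
\item Two slots lie in at most $\mu\Delta^{L-1}$ zigzags. Choose all links except one that lies between the two slots. The remaining link has both endpoints fixed.
\item A slot and a color lie in at most $2\Delta^{L-1}$ zigzags. The color has at most two possible positions. Building outward from the slot, the link at that position is forced by (L3).
\item Two colors lie in at most $\Delta\cdot2\Delta^{L-2}$ zigzags. Choose the link of the first color and argue as in the previous case.
\end{itemize}
All three bounds are $o(\Delta^{L})$.

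For a lower bound on the number of zigzags, start at any $v_{0}\in Y_{0}\cap[3T/P,\ T/2-3T/P]$. Each link changes the integer by at most $T/P^{2}$, and $L<2P$. So the lower bound in (L1) applies at every step, and the number of zigzags is at least
\[
\left(\frac{T(1/2-6/P)}{PQ}-1\right)\Delta_{-}^{L}\;\geq\;(1-O(1/P))\,\frac{q}{2P}\,\Delta^{L}.
\]
Here I used $(\Delta_{-}/\Delta)^{L}\geq1-3L/(Q+2)\geq1-6/P$.

Apply the matching theorem with edge size $2L+1$, $\varepsilon=1/P$ and $B=\Delta^{L}$. For large $q$, it yields at least $(1-O(1/P))q/(2P)$ zigzags, no two of which share a slot or a color. Their set of colors $C\subseteq S$ has at least $(1-O(1/P))q$ elements. $\square$

\step{5}{Constructing the equilibrium}
In each selected zigzag, place $v_{0}$ at its target. Place the subsequent slots so that, for each link of color $\theta$, the position $y$ of the right slot and the position $x$ of the left slot satisfy $y-x=\theta$. Set $\sigma(\theta,0)=x$ and $\sigma(\theta,1)=y$. Set $\sigma=0$ outside $C$.

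The targets of a link differ by $1-g(\theta)/T$, which is within $1/T$ of $\theta$. Therefore each slot is placed within $L/T<2P/T$ of its target. For large $q$, all positions lie in $(0,1)$.

Let $d=(Q-4P)/T$. Targets on the same side are at least $Q/T$ apart, so the corresponding positions are at least $d$ apart. If one of the two slots is an end of a zigzag, the omitted residues make the targets at least $2Q/T$ apart, and the positions at least $2d$ apart. For large $q$, positions on opposite sides are at least $1/(2P)\geq2d$ apart, and all positions are at least this far from $0$.

For each link, both $x$ and $1-y$ are at least $1/P-o(1)$, and they differ by at most $1/P^{2}+o(1)$. By (\ref{rate}), for large $q$,
\[
\left|r(\theta)-\tfrac12\right|=\frac{|x-(1-y)|}{2(x+1-y)}\leq\frac{1}{2P}.
\]
In the partition into level sets, an end slot thus has weight at least $\frac12(1-1/P)$, and any other selected slot has weight at least $1-1/P$. The cell at $0$, if present, has weight at least $1$.

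For a pair of cells that includes an end slot, the left side of (\ref{merge}) is at least $\frac14(1-1/P)(2d)^{2}$. For any other pair, it is at least $\frac12(1-1/P)d^{2}$. By the choice of $T$,
\[
(1-1/P)\,d\geq\frac{(1-1/P)(1-4/P)}{(1-5/P)\,q}\geq\frac1q\geq\frac1N .
\]
Hence (\ref{merge}) holds for all pairs. By Lemma \ref{suff}, we have an SMLEQ whose set of cooperative states is $C$. Letting $P\to\infty$ sufficiently slowly along the sequence proves both assertions. $\blacksquare$

\proofof{Proposition \ref{nongeneric}}
Write $(\T f)(z)=\int_{0}^{1}\kappa(z,u)f(u)\,du$. Since $0\leq\kappa\leq1$, dominated convergence shows that $\T f$ is continuous on $[0,1]$ for every bounded measurable $f$.

\step{1}{The integral equation}
This step is the standard argument for monotone sublinear operators (see Krasnosel'skii (1964)). Direct integration gives
\[
(\T1)(z)=1+z\ln z+(1-z)\ln(1-z)\in[1-\ln2,\,1].
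\]
Let $\rho_{0}=1$ and $\rho_{j+1}=\sqrt{\T\rho_{j}}$. By induction, this sequence is decreasing and bounded below by $1-\ln2$. Its limit $\rho$ solves (\ref{int}), and is therefore continuous.

Every continuous, strictly positive solution $\rho$ has the following comparison property:
\begin{equation}
\text{if $f\geq0$ is bounded and $f^{2}\leq\T f$ a.e., then $f\leq\rho$ a.e.} \label{compare}
\end{equation}
To see this, let $t$ be the essential supremum of $f/\rho$. Then $f^{2}\leq t\,\T\rho=t\rho^{2}$ a.e., so $t^{2}\leq t$ and $t\leq1$. Uniqueness follows.

Since $\kappa(z,u)+\kappa(u,z)=1$, we have $\int\rho^{3}=\int\rho\,\T\rho=A^{2}/2$. The function $\rho$ is not constant, because $\T1$ is not. Jensen's inequality gives $A^{3}<A^{2}/2$, so $A<\frac12$. $\square$

\step{2}{The bound for all $n$ and $c$}
Consider an SMLEQ with $m\geq1$. By Lemmas \ref{basic} and \ref{budget},
\[
K(K+1)\left(K-\tfrac74\right)<\left(K-\tfrac14\right)^{3}<mN^{2}\leq\tfrac12K(K+1)N^{2}.
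\]
Hence $K<\frac12N^{2}+\frac74$, and $m<\frac12(K+\frac12)^{2}<\frac18(N^{2}+\frac92)^{2}$. $\square$

\step{3}{Along any sequence of equilibria with $m\geq1$ and $N\to\infty$, we have $\limsup K/N^{2}\leq A$.}
Pass to a subsequence along which $K/N^{2}$ converges to its limit superior. By Step 2, eventually $K\leq N^{2}$. A cell $\pi_{k}$ with $k\geq1$ receives weight only from its at most $K$ incident edges, so $w_{k}\leq N^{2}$. By (\ref{merge}), the points $z_{1},\ldots,z_{K}$ are at least $N^{-2}$ apart.

Let $\nu$ be the measure that puts mass $N^{-2}$ on each of $z_{1},\ldots,z_{K}$. Then $\nu(J)\leq|J|+N^{-2}$ for every interval $J$. Along a further subsequence, $\nu$ converges weakly to a measure with a density $f\leq1$, and $K/N^{2}\to\int f$. By (\ref{compare}), it is enough to show that $f^{2}\leq\T f$ a.e.

Call $\pi_{k}$ \emph{narrow} if $1\leq k<K$ and $z_{k+1}-z_{k-1}\leq1/N$. At most $2N+2=o(N^{2})$ cells are not narrow. By optimal assignment, all values of $\sigma$ in a narrow cell are within $1/N$ of its belief. I claim that, uniformly over narrow cells,
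\begin{equation}
w_{k}\leq N^{2}\left[(\T f)(z_{k})+o(1)\right]. \label{local}
\end{equation}
By compactness and the continuity of $\T f$, it suffices to prove this along subsequences of narrow cells with $z_{k}\to z\in[0,1]$. Fix $\eta>0$, and let $U=\{u\in[\eta,1-\eta]:|u-z|\geq\eta\}$. Each other cell $\pi_{l}$ is joined to $\pi_{k}$ by at most one edge.

If $\pi_{l}$ is narrow and $z_{l}\in U$, then by Lemma \ref{basic}(ii) and (\ref{rate}), such an edge contributes $\kappa(z,z_{l})+o(1)$ to $w_{k}$. The error is uniform, because the order of the two cells is that of $z$ and $z_{l}$, and the denominator in (\ref{rate}) is at least $\eta-o(1)$. There are at most $(4\eta+o(1))N^{2}$ other cells, and an edge to one of them contributes at most $1$. Therefore
\[
\limsup\frac{w_{k}}{N^{2}}\leq\int_{U}\kappa(z,u)f(u)\,du+4\eta\leq(\T f)(z)+4\eta .
\]
Letting $\eta\to0$ proves (\ref{local}).

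Now fix a closed interval $J\subseteq[0,1]$ and a number $B>\max_{J}\T f$. Eventually, every narrow cell with belief in $J$ has weight at most $BN^{2}$. By (\ref{merge}), these beliefs are at least $1/(N^{2}\sqrt{B})$ apart. Hence $\nu(J)\leq|J|\sqrt{B}+o(1)$, and it follows that
\[
\int_{J}f\leq|J|\sqrt{\max_{J}\T f}.
\]
The Lebesgue differentiation theorem gives $f\leq\sqrt{\T f}$ a.e. $\square$

\medskip
Since $m\leq\min\{n,K(K+1)/2\}$, Step 3 proves the asymptotic upper bound.

\step{4}{Attaining the bound}
Fix $0<\alpha<A$. Let $K$ be the largest integer with $K\leq\alpha N^{2}$ and $K(K+1)/2\leq n$. Then $K\to\infty$. Set $z_{0}=0$, and define $z_{1},\ldots,z_{K}$ by $\int_{0}^{z_{k}}\rho=Ak/(K+1)$. Move each of $z_{1},\ldots,z_{K}$ by at most $K^{-2}$ so that their positive differences are distinct.

Let $C$ be the set of these $K(K-1)/2$ differences, and complete it arbitrarily to a set $\Theta$ of $n$ costs. For $1\leq k<l\leq K$, set $\sigma(z_{l}-z_{k},0)=z_{k}$ and $\sigma(z_{l}-z_{k},1)=z_{l}$. Set $\sigma=0$ outside $C$.

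Because $\rho$ is continuous and positive, uniformly in $k\geq1$,
\[
z_{k}-z_{k-1}=(1+o(1))\frac{A}{K\rho(z_{k})}.
\]
The empirical distribution function of $z_{1},\ldots,z_{K}$ converges uniformly to that of the density $\rho/A$. Each function $\kappa(z,\cdot)$ takes values in $[0,1]$ and is monotone on either side of $z$, so these functions have uniformly bounded variation. Hence, uniformly in $k\geq1$,
\[
w_{k}=\sum_{l\geq1,\;l\neq k}\kappa(z_{k},z_{l})=\frac{K}{A}\left[(\T\rho)(z_{k})+o(1)\right]=(1+o(1))\frac{K\rho(z_{k})^{2}}{A}.
\]
Also, $w_{0}=n-|C|\geq K\geq w_{1}$. For every two adjacent cells, the left side of (\ref{merge}) is therefore at least
\[
(1-o(1))\frac{A}{2K}\geq(1-o(1))\frac{A}{\alpha}\cdot\frac{1}{2N^{2}},
\]
which eventually exceeds $1/(2N^{2})$. Lemma \ref{suff} gives an SMLEQ with
\[
\tfrac12K(K-1)=(1-o(1))\min\left\{n,\tfrac12\alpha^{2}N^{4}\right\}
\]
cooperative states. Let $\alpha\uparrow A$. $\blacksquare$

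\proofof{Corollary \ref{conly}}
The generic claim follows from the inequality $2cm^{3}\leq1$ and Example I. For the other claim, note that $\min\{n,A^{2}/(8c^{2}n^{2})\}$ is maximized over real $n$ at $n=\frac12(A/c)^{2/3}$, where it equals $n$. At the nearest integer, both $n$ and $N$ diverge as $c\to0$, so Proposition \ref{nongeneric} gives the lower bound. It also gives the upper bound along every sequence with $\min\{n,N\}\to\infty$. Along sequences on which $\min\{n,N\}$ is bounded, so is $\overline{M}(n,c)$. $\blacksquare$

\proofof{Proposition \ref{index}}
\textit{Lower bound.} Let $s=32/N$ and $\delta=s/16$. Take $\theta^{1},\ldots,\theta^{d}$ as in the definition of $d=D(\Theta,s)$. For $j=1,\ldots,d$ in turn, choose
\[
x_{j}\in\left[\tfrac14(1-\theta^{j}),\ \tfrac34(1-\theta^{j})\right]
\]
so that both $x_{j}$ and $x_{j}+\theta^{j}$ are at distance at least $\delta$ from the $2(j-1)$ points $x_{i}$, $x_{i}+\theta^{i}$ with $i<j$. This is possible because the interval has length at least $js/2=8j\delta$, while the excluded set has measure at most $8(j-1)\delta$.

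Set $\sigma(\theta^{j},0)=x_{j}$, $\sigma(\theta^{j},1)=x_{j}+\theta^{j}$, and $\sigma=0$ elsewhere. Since $x_{j}\geq\delta$ and $\theta^{j}\geq\delta$, distinct values of $\sigma$ are at least $\delta$ apart. We have $r(\theta^{j})=x_{j}/(1-\theta^{j})\in[\frac14,\frac34]$, so every level set has weight at least $\frac14$. The left side of (\ref{merge}) is at least $\delta^{2}/8=1/(2N^{2})$, and Lemma \ref{suff} applies.

\medskip
\noindent\textit{Upper bound.} Let $s=1/(2N)$, and consider an SMLEQ with $m\geq1$ cooperative states. Root each tree of the forest in Lemma \ref{basic} at its lowest cell. Associate each cooperative state with the endpoint of its edge that is farther from the root. These $m$ cells are distinct and differ from $\pi_{0}$, so their total weight is at most $m$ by Lemma \ref{budget}.

Let $\theta_{1}>\cdots>\theta_{\ell}$ be the states whose associated cells have weight at most $2$. Then $\ell\geq m/2$. By (\ref{merge}), the belief of such a cell is at least $s$ away from every other belief. In particular, $\theta_{i}\geq s$ for all $i\leq\ell$.

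Suppose $j\geq1$ and $2j+1\leq\ell$. The beliefs of the cells associated with $\theta_{1},\ldots,\theta_{2j+1}$ lie in $[0,1-\theta_{2j+1}]\cup[\theta_{2j+1},1]$. One of these two intervals contains at least $j+1$ of them, so $1-\theta_{2j+1}\geq js$. Taking $\theta^{j}=\theta_{2j+1}$ shows that $D(\Theta,s)\geq(\ell-2)/2$. Hence $m\leq2\ell\leq4D(\Theta,s)+4$. $\blacksquare$

\end{document}
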